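# A Benign Window for Minimum-Volume Simplex Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the landscape of the soft minimum-volume criterion, log-volume plus a quadratic enclosure penalty, for data uniform on an unknown $K$-dimensional simplex with $K$ large. At fixed weights the criterion has local minimizers with a reversed vertex, even given infinitely many observations. After Gaussian noise of sufficiently large variance, independent of $K$, is added to the whitened data, the landscape has three phases governed by a normalized enclosure weight $\lambda$. For $\lambda<\lambda_*=(\pi+3)/(6(\pi-1))$ there are exactly $K+2$ local minimizers. For $\lambda_*<\lambda<1$ there is exactly one, and it is a dilate of the true simplex. For $\lambda>1$ and infinitely many $K$, finite projective planes give at least $K^{(1-o(1))K}$ local minimizers in which every vertex is wrong. In the middle phase, local search on the empirical criterion recovers the simplex from any starting point, with polynomial time and sample size.

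## 1. Introduction

Let $X_1,\dots,X_N$ be independent and uniform on an unknown simplex $\mathcal S_T\subset\mathbb R^K$. Recovering $\mathcal S_T$ is the basic problem of linear unmixing. The maximum-likelihood estimator is the smallest enclosing simplex [2], which is NP-hard to compute in the worst case [3]. Practical methods soften the enclosure constraint and apply local search to a criterion such as
$$
\mathcal R(\mathcal S)=\gamma_{\rm vol}\log\operatorname{Vol}(\mathcal S)+\gamma_{\rm enc}\,\mathbb E\,\|\min(a(X;\mathcal S),0)\|_2^2, \tag{1}
$$
where $a(x;\mathcal S)$ is the vector of barycentric coordinates. This is the geometric part of the DeepMVSA objective of Li, Guo and Zeng [1], and the squared-hinge counterpart of SISAL [4, 5].

The end-to-end bound in [1] contains an uncontrolled optimization error and is conditional on a localization event. The question behind both restrictions is where local search on (1) can stop. We answer it for a smoothed form of (1) whose gradient has the same cost. There are three contributions.

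1. **A classification of the local minimizers.** We find an interval of weights on which the only local minimizer is a dilate of $\mathcal S_T$. Both endpoints are explicit, and neither can be moved (Theorem 3.1). The noise level does not grow with $K$.

2. **Recovery from any initialization.** On this interval, every approximate second-order stationary point of the empirical criterion yields an accurate estimate, and such a point can be found in polynomial time (Theorem 3.2).

3. **An obstruction for the unsmoothed criterion.** At fixed weights and large $K$, criterion (1) itself has strict local minimizers with a reversed vertex (Proposition 3.1).

**Related work.** The theory of minimum-volume methods mainly concerns global minimizers [1, 2, 10] or convergence to some stationary point [5]. Statistical limits under noise are studied in [11]. Anderson, Goyal and Rademacher [6] learn a simplex in polynomial time by maximizing the third moment over a sphere, one vertex at a time. Polynomial-time learnability is therefore known. Our results concern the volume criterion, in which all facets interact.

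The closest landscape result we know is due to Jin [7], who uses rank-two directions to show that $\sum V_{kj}^4$ has no spurious local maxima on the orthogonal group. We also use a rank-two direction. Here the matrices are not orthogonal and the leading term is cubic. That term is nearly degenerate at projective planes and at reflections, so higher-order terms decide the outcome. High-noise expansions of likelihood landscapes in fixed dimension appear in [9]. The $2\times2$ stability test in Section S1.6 is classical in independent component analysis [8].

**Organization.** Section 2 gives the model, Section 3 the estimator and the results, and Section 4 the limitations. The supplement contains all proofs.

## 2. Preliminaries

Put $n=K+1$, $H=\mathbf 1^\perp\subset\mathbb R^n$, $J=\mathbf 1\mathbf 1^\top$ and $\Pi=I-J/n$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $y_\pm=\max(\pm y,0)$. After centering and whitening, every uniform simplex is isometric to the following one.

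**Assumption 2.1 (Uniform sampling in whitened coordinates).** $X=\kappa(a-\mathbf 1/n)\in H$, where $\kappa=\sqrt{n(n+1)}$ and $a$ is uniform on the probability simplex.

For $\theta\in(0,1]$, the *smoothed observation* is
$$
X_\theta=\theta X+\sqrt{1-\theta^2}\,Z,
$$
with $Z$ an independent standard Gaussian vector in $H$. Up to scale, this adds noise of variance $\theta^{-2}-1$. Let $\mathcal R_\theta$ be (1) with $X_\theta$ in place of $X$.

**Definition 2.1 (Stationarity).** A point is *$\delta$-stationary* for a function $F$ on an open subset of an affine space if $|\nabla F|\le\delta$ and $\nabla^2F\succeq-\delta I$ there.

## 3. The smoothed minimum-volume estimator

### 3.1. Dual parameterization

Let $\Gamma=\gamma_{\rm enc}/\gamma_{\rm vol}$ and $\beta=\sqrt\Gamma/n$. Write $\sqrt\Gamma\,a(x;\mathcal S)=b+Qx$. Then $\sum_k b_k=n\beta$, and $Q$ is an $n\times n$ matrix with zero row and column sums that is invertible on $H$. Its rows $q_k$ are the facet normals. Up to a constant, $\mathcal R_\theta/\gamma_{\rm vol}$ equals
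$$
F(b,Q)=-\log|\det\nolimits_H Q|+\sum_{k=1}^nG(b_k,q_k),\qquad G(b,q)=\mathbb E\,\phi(b+\langle q,X_\theta\rangle), \tag{2}
$$
where $\phi(y)=y_-^2$. We normalize the weight by
$$
\lambda=\frac{\sqrt{\pi\Gamma/2}}{n\theta^2},\qquad\text{and put}\qquad\lambda_*=\frac{\pi+3}{6(\pi-1)}\approx0.478 .
$$

Two symmetric families will matter. The points $(\beta\mathbf 1,s\Pi)$ with $s>0$ are the dilates of $\mathcal S_T$ about its centroid. With $\hat e=\Pi e_n/|\Pi e_n|$, the second family is
$$
Q=s_+(\Pi-\hat e\hat e^\top)-s_-\hat e\hat e^\top,\qquad b=(b_+,\dots,b_+,b_-),\qquad s_\pm>0 . \tag{3}
$$
These are pyramids on the axis of the $n$th true vertex that point the opposite way.

For $\theta<1$, $F$ is strictly convex on each family and has compact sublevel sets (Section S1.8). Each family is open in the fixed set of a group of symmetries of $F$, so its unique minimizer is a critical point of $F$. We call these minimizers the *dilate* and a *mirror simplex*. There are $n$ mirror simplices, one for each true vertex.

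**Remark 3.1 (Relation to DeepMVSA).** Under i.i.d. sampling, the pixel coordinates of [1] carry no information about the observations. The population reconstruction term, minimized over the network, is therefore constant among simplices that contain the mean in their interior. On this set, with the centroid safeguard switched off, (1) is what remains of that objective. All critical points in Theorem 3.1 lie in this set, by Lemma S2.

### 3.2. Empirical risk and optimization

Center and whiten the sample, and let $\widehat F$ be (2) with $X$ drawn from the resulting empirical law. The Gaussian expectation has a closed form, so no noise needs to be sampled. One gradient costs $O(NK^2+K^3)$ operations and $O(K^2)$ working memory.

The estimator finds a $\delta$-stationary point of $\widehat F$. It dilates the corresponding simplex about the origin until the mean squared norm of its vertices is $K(K+2)$, the value for an isotropic simplex. Undoing the whitening and centering gives $\widehat{\mathcal S}$.

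### 3.3. Theoretical guarantees

**Theorem 3.1 (Three phases).** *Fix $\lambda>0$ with $\lambda\notin\{\lambda_*,1\}$. There is $\theta_0(\lambda)>0$ such that the following holds for $0<\theta\le\theta_0$ and $K\ge K_0(\lambda,\theta)$.*

*(i) If $\lambda<\lambda_*$, then $\mathcal R_\theta$ has exactly $K+2$ local minimizers. They are the dilate, which is the unique global minimizer, and the $K+1$ mirror simplices.*

*(ii) If $\lambda_*<\lambda<1$, the dilate is the only local minimizer. At every other critical point the Hessian has a negative eigenvalue. For $0\le\delta\le n^{-10}$, every $\delta$-stationary point of $F$ is within $C(\lambda)\,n\delta^{1/4}$ of the dilate, up to the order of the facets.*

*(iii) If $\lambda>1$ and $K=p^2+p$ with $p$ prime, there are at least $n!/n^4$ strict local minimizers that are not global. In each, every vertex has cosine at most $p^{-1/2}$ in absolute value with every true vertex.*

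In the original weights, the benign window is
$$
\frac2\pi\lambda_*^2<\frac{\gamma_{\rm enc}}{\gamma_{\rm vol}\,\theta^4(K+1)^2}<\frac2\pi .
$$
It does not depend on the shape of $\mathcal S_T$.

**Theorem 3.2 (End-to-end recovery).** *In the setting of Theorem 3.1(ii), there is $C_1=C_1(\lambda,\theta)$ with the following property. Let $\mathcal S_T$ be any $K$-simplex and $\epsilon,\zeta\in(0,1)$. Suppose that*
$$
N\ge(K/\epsilon)^{C_1}\log(2/\zeta),\qquad\delta=(\epsilon/K)^{C_1}.
$$
*With probability at least $1-\zeta$, every $\delta$-stationary point of $\widehat F$ gives $\mathrm{TV}(\mathbb P_{\widehat{\mathcal S}},\mathbb P_{\mathcal S_T})\le\epsilon$. On the same event, a descent method reaches such a point from any initial simplex. The number of real operations is polynomial in $N$, $K$, $1/\epsilon$ and the magnitude of the initial value of $\widehat F$.*

Evaluations of elementary functions and of the Gaussian distribution function count as single operations.

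**Proposition 3.1 (The unsmoothed criterion).** *Fix $\gamma_{\rm vol},\gamma_{\rm enc}>0$. For all large $K$, criterion (1) has $K+1$ strict local minimizers of the form (3), one for each true vertex.*

These simplices do not contain the mean, so the proposition concerns (1) without a reconstruction term.

## 4. Conclusion

A dimension-free amount of smoothing and a suitable enclosure weight remove all spurious local minimizers from the soft minimum-volume criterion. We have not computed $\theta_0$ or $K_0$, and the sample size in Theorem 3.2 is not claimed to be optimal. Part (iii) of Theorem 3.1 is proved only in the stated dimensions. A full classification for the unsmoothed criterion remains open.

---

# Supplementary material

## S1. Proofs

The weight $\lambda$ is fixed, and $c$, $C$ and $O(\cdot)$ depend only on it. Unless stated otherwise, $\theta$ is small, $n\ge\theta^{-100}$ and $0\le\delta\le n^{-10}$. The symbol $o(1)$ denotes a quantity that tends to zero with $\theta$, uniformly in everything else. Scalar functions act on vectors entrywise.

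| Symbol | Meaning |
|---|---|
| $\rho$, $\eta$ | $\sqrt{2/\pi}$ and $\rho\theta^3$; note that $\beta=\lambda\rho\theta^2$ |
| $\mu(a)$, $\mu_j$ | $\mathbb E\phi(a+Z_1)$ for $Z_1\sim N(0,1)$, and its $j$th derivative |
| $G_0(b,r)$ | $r^2\mu(b/r)$, the penalty for Gaussian data |

Direct calculation gives
$$
\mu_1(0)=-\rho,\qquad\mu_2(0)=1,\qquad\mu_3(a)=-\rho e^{-a^2/2}. \tag{S1}
$$
We use two bounds of Schur. The square of the operator norm is at most the largest absolute row sum times the largest absolute column sum. Entrywise products satisfy $\|M\circ M'\|\le\|M\|\|M'\|$.

### S1.1. The penalty of one facet

**Lemma S1.** *Let $|b|\le C$ and $c\le|q|,r\le C$, with $q\in H$.*

*(a) We have $G(b,q)=G_0(b,|q|)+\mathcal E(b,q,|q|)$, where*
$$
\mathcal E(b,q,r)=\tfrac13\theta^3\,\partial_b^3G_0(b,r)\sum_jq_j^3+O(\theta^4).
$$
*The remainder bound also holds for derivatives of any fixed order in unit directions.*

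*(b) There is a smooth scalar function $g$, depending on $(b,q)$, with $g(0)=0$ and*
$$
\nabla_qG=\Pi g(q),\qquad\nabla_q^2G[x,x]=\sum_jg'(q_j)x_j^2+\mathcal K[x]\quad(x\in H),
$$
$$
|\mathcal K[x]|\le C\langle q,x\rangle^2+C\eta^2\Big(\sum_jq_j^2|x_j|\Big)^2. \tag{S2}
$$
*The term $\mathcal K[x]$ vanishes if $x$ sums to zero on each level set of $q$. Moreover $g'(0)=\partial_b^2G+O(1/n)$, and for $2\le j\le4$,*
$$
g^{(j)}(0)=j!\,\theta^{j+1}\partial_b^{j+1}G+O(1/n),\qquad|g^{(j)}|\le C\theta^{j+1}.
$$

*Proof.* Let $\phi_\tau$ be the convolution of $\phi$ with $N(0,\tau)$. For $\tau\ge c$ its derivatives of each fixed order at least two are bounded, and $\partial_\tau\phi_\tau=\phi_\tau''/2$. Since $X$ is isotropic and log-concave, each moment of its one-dimensional marginals is bounded uniformly in $n$.

For (a), put
$$
\mathcal E=\mathbb E\,\phi_{r^2-\theta^2|q|^2}(b+\theta\langle q,X\rangle)-G_0(b,r).
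$$
Its derivatives in $(\theta,b,q,r)$ are bounded. Expand at $\theta=0$. The terms of order at most two vanish by isotropy, and $\mathbb E\langle q,X\rangle^3=\frac{2\kappa}{n+2}\sum_j q_j^3$.

For (b), first hold $\tau=(1-\theta^2)|q|^2$ fixed. Weighting the law of $a$ by $na_j$ gives the law of $(1-B)a+Be_j$, with $B\sim\mathrm{Beta}(1,n)$ independent. The $j$th partial derivative of $\mathbb E\phi_\tau(b+\theta\kappa\langle q,a\rangle)$ is therefore $\gamma(q_j)$, where
$$
\gamma(t)=\frac{\theta\kappa}{n}\,\mathbb E\,\phi_\tau'\big(b+(1-B)\theta\langle q,X\rangle+\theta\kappa Bt\big).
$$
Weighting by $a_ja_l$ similarly gives $(1-B')a+B'(we_j+(1-w)e_l)$, with $B'\sim\mathrm{Beta}(2,n)$ and $w$ uniform on $[0,1]$. The second partial derivatives are thus $(1+1_{j=l})\gamma[q_j,q_l]$, where
$$
\gamma[s,t]=\int_0^1\gamma'(ws+(1-w)t)\,dw.
$$

Set $g(t)=\gamma(t)-\gamma(0)+(1-\theta^2)t\,\partial_b^2G$. Restoring the dependence of $\tau$ on $q$ gives the gradient and Hessian formulas, with $\dot\tau=2(1-\theta^2)\langle q,x\rangle$ and
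$$
\mathcal K[x]=\sum_{j,l}x_jx_l\gamma[q_j,q_l]+2\dot\tau\sum_jx_j\partial_\tau\gamma(q_j)+\tfrac14\dot\tau^2\partial_b^4G .
$$
This expression vanishes in the stated case.

Since $\mathbb E(\kappa B)^j=j!+O(1/n)$, differentiating $\gamma$ gives the Taylor coefficients. It also gives $|\gamma^{(j)}|+|\partial_\tau\gamma^{(j)}|\le C\theta^{j+1}$ for $1\le j\le5$. Finally, $\sum_j x_j=0$ implies
$$
\Big|\sum_jx_j\psi(q_j)\Big|\le|\psi'(0)||\langle q,x\rangle|+\sup|\psi''|\sum_jq_j^2|x_j|
$$
for smooth $\psi$. Apply this to $\partial_\tau\gamma$, and to $\gamma[\cdot,\cdot]$ in each variable, to obtain (S2). ∎

### S1.2. Localization

**Lemma S2.** *Suppose that $|\nabla F(b,Q)|\le\delta$.*

*(a) For all $k$, $|b_k|\le C$ and $c\le|q_k|\le C$. This holds with any isotropic law in place of that of $X$.*

*(b) For all $k$, $b_k=\beta+O(\theta^3)$. Also $\|QQ^\top-\Pi\|=O(\theta^2)$.*

*Proof.* (a) Put $r_k=|q_k|$, $Y_k=b_k+\langle q_k,X_\theta\rangle$ and $G_k=G(b_k,q_k)$. The numbers $-\partial_bG_k=2\mathbb E(Y_k)_-$ are within $\delta$ of their mean $\omega$. By Jensen's inequality,
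$$
\mathbb E(Y_k)_-\ge\mathbb E\big(b_k+\sqrt{1-\theta^2}\,r_kZ_1\big)_-\ge\max\{-b_k,\ cr_k-(b_k)_+\}. \tag{S3}
$$
As $\sum b_k=n\beta$, this gives $\sum(r_k+|b_k|)\le Cn(\beta+\omega+\delta)$. By Euler's identity,
$$
\tfrac n2(\omega-\delta)_+^2\le2\sum_kG_k=\sum_k\big(\langle q_k,\nabla_qG_k\rangle+b_k\partial_bG_k\big)\le K+C\delta n(1+\omega).
$$
Hence $\omega\le2$ and $\sum G_k\le n$.

Let $w_k$ be the rows of the transposed pseudoinverse $(Q^+)^\top$, so that $\langle w_k,q_k\rangle=1-1/n$. Let $\bar w$ be the mean of the vectors $\nabla_qG_k$. Then $\nabla_qG_k=w_k+\bar w$, up to errors of total norm $\delta$. Isotropy gives $|\nabla_qG_k|^2\le4G_k$. Therefore $|\bar w|\le2$ and $\sum r_k^{-2}\le C\sum|w_k|^2\le Cn$. It follows that $\sum r_k\ge cn$, so $\omega\ge c$.

If $b_k>0$, then
$$
cb_k\le2\mathbb E[(b_k-Y_k)(Y_k)_-]=\langle q_k,\nabla_qG_k\rangle\le1+3r_k.
$$
The first inequality in (S3), together with $\omega\le2$, now forces $r_k\le C$. Thus $|b_k|$, $G_k$ and $|w_k|$ are bounded, and $r_k\ge c$.

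(b) Let $g_k$ be the function of Lemma S1 for row $k$. Put $A_k=g_k'(0)\ge c$ and $U=\operatorname{diag}(A_k^{1/2})Q$. The matrix with entries $g_k(Q_{kj})-A_kQ_{kj}=O(\theta^3Q_{kj}^2)$ has norm $O(\theta^3\|Q\|)$ by Schur's bound. Multiplying the gradient equation by $Q^\top$ gives
$$
U^\top U=\Pi+O(\theta^3\|Q\|^2).
$$
Hence $\|Q\|\le C$ and $UU^\top=\Pi'+O(\theta^3)$. Here $\Pi'=I-\ell\ell^\top$, where $\ell$ is the unit vector proportional to $(A_k^{-1/2})_k$.

With $a_k=b_k/r_k$, Lemma S1 now yields
$$
r_k^2\mu_2(a_k)=1+O(\theta^3),\qquad r_k\mu_1(a_k)=-\omega+O(\theta^3).
$$
The function $-\mu_1$ is log-concave, being a convolution of log-concave functions. Consequently $(\log(\mu_1^2/\mu_2))'\le\mu_2/\mu_1<0$. All pairs $(a_k,r_k)$ therefore agree up to $O(\theta^3)$. This gives $b_k=\beta+O(\theta^3)$, and then $r_k,A_k=1+O(\theta^2)$. ∎

**A normal form.** Replace $g_k(t)$ by $A_k^{-1/2}g_k(A_k^{-1/2}t)$. By (S1) and Lemma S1,
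$$
g_k(t)=t-\eta\sigma_kt^2+\lambda_k\eta^2t^3+O(\theta^5t^4),\qquad\sigma_k=1+o(1),\quad\lambda_k=\lambda+o(1). \tag{S4}
$$
This expansion may be differentiated. Define $W=(U^+)^\top$ and the symmetric matrix $\Lambda=(\Pi-W^\top W)/\eta$. Then
$$
W^\top U=\Pi,\qquad UW^\top=\Pi',\qquad W=U-\eta U\Lambda .
$$
Put
$$
R_{kj}=\frac{U_{kj}-g_k(U_{kj})}{\eta}=\sigma_kU_{kj}^2\big(1+o(1)|U_{kj}|\big).
$$
This matrix is nonnegative, with row and column sums $1+o(1)$. The gradient equation reads $U^\top(U-\eta R\Pi)=\Pi+O(\delta)$. Multiplication by $W$ gives $U\Lambda=\Pi'R\Pi+O(\delta/\eta)$. Since $\ell_k=(1+o(1))n^{-1/2}$,
$$
(U\Lambda)_{kj}=R_{kj}-(1+o(1))/n . \tag{S5}
$$

At a $\delta$-stationary point, every $\Delta$ with $\Delta\mathbf 1=0$ and $\ell^\top\Delta=0$ satisfies
$$
\operatorname{tr}\big((W^\top\Delta)^2\big)+\sum_{l,j}g_l'(U_{lj})\Delta_{lj}^2+\sum_l\mathcal K_l[\Delta_{l\cdot}]\ge-C\delta|\Delta|^2, \tag{S6}
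$$
where $\mathcal K_l$ obeys (S2) with $q=U_{l\cdot}$.

Finally, let $Q=SV$ be the polar decomposition on $H$. Extend $V$ by $V\mathbf 1=\mathbf 1$ and put $P=V\circ V$. We have $\|U+J/n-V\|=o(1)$. By (S5) and Schur's bounds,
$$
\|V^\top P-\Lambda-J/n\|=o(1),\qquad\|\Lambda\|\le1+o(1). \tag{S7}
$$

### S1.3. A second-order inequality

Consider a $\delta$-stationary point and an entry $m=U_{ki}\ge0$. Rescale $\eta$ by a factor $1+o(1)$ so that $\sigma_k=1$. Let $f$ and $f'$ be row $k$ and column $i$ of $U$. Define
$$
d_j=m-f_j,\qquad d_l'=m-\sigma_lf_l',\qquad u=f\circ d,\qquad u'=f'\circ d',
$$
$$
\alpha=\langle f,u\rangle,\qquad\alpha'=\langle f',u'\rangle,\qquad T=\sum_jf_j^2|d_j|+\sum_lf_l'^2|d_l'|,\qquad M=m+T^{1/3}.
$$
All entries of $f$ and $f'$ are $O(M)$, so $|u|^2+|u'|^2\le CMT$. Also $M^4\le C(m^4+MT)$.

Put $\bar e=\Pi e_i$, $\bar e'=\Pi'e_k$ and $D=mI-\Lambda$. Then $Wf=\bar e'$ and $W^\top f'=\bar e$. Since $\Lambda f$ is row $k$ of $U\Lambda$, (S5) gives
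$$
|Df-u|^2+|UD\bar e-u'|^2=o(M^4)+O(1/n),\qquad\langle\bar e,Df\rangle=o(m^3)+O(1/n). \tag{S8}
$$

**Lemma S3.** *With this notation,*
$$
\|f\|_1+\|f'\|_1\le CnT,\qquad1\le CnT(m+T), \tag{S9}
$$
$$
m^4(1-m^2-o(1))\le C(MT+1/n), \tag{S10}
$$
$$
(1-\lambda)\eta m^2+\alpha+\alpha'+2u'^\top Wu\le o(1)(m^3+T+\eta m^2)+\frac C{\eta n}. \tag{S11}
$$

*Proof of (S9).* By Cauchy–Schwarz,
$$
|f|^4\le\|f\|_1\sum_j|f_j|^3\le C\|f\|_1(m+T).
$$
Since $\sum f_j=0$, we have $m\|f\|_1^2\le4nm|f_-|^2\le4nT$. Also $\|f\|_1^2\le Cn$. Therefore $\|f\|_1\le C(m+T)\|f\|_1^2\le CnT$. The same argument applies to $f'$, using $\ell^\top f'=0$. Substituting into the display gives the second claim.

*Proof of (S10).* Let $\Sigma=\sum_{l,j}f_l'^2U_{lj}^2f_j^2$. By (S5) and the identity $U^\top U=(I-\eta\Lambda)^{-1}$ on $H$,
$$
(1+o(1))\Sigma+O(1/n)=\sum_{l,j}(U\Lambda)_{li}(U\Lambda)_{lj}(U\Lambda)_{kj}=\big\langle\bar e,\Lambda^3(I-\eta\Lambda)^{-1}f\big\rangle .
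$$
Expand the function $z^3/(1-\eta z)$ to first order at $z=m$. The remainder contributes $O(|D\bar e||Df|)$. As $\langle\bar e,f\rangle=m$, (S8) gives
$$
\Sigma=(1+o(1))m^4+O(MT+1/n). \tag{S12}
$$
The terms with $l=k$ or $j=i$ alone give
$$
\Sigma\ge m^2\sum_jf_j^4+m^2\sum_lf_l'^4-m^6\ge(2-o(1))m^4-m^6-Cm^3T.
$$
Comparing the two estimates proves (S10).

*Proof of (S11).* Write $\simeq$ for equality up to $o(\eta)(m^3+T+\eta m^2)+O(1/n)$. Let $h=g_k(m)/m$, with $h=1$ if $m=0$. We apply (S6) to
$$
\Delta=\bar e'\bar e^\top-h^2f'f^\top .
$$
Because $W_{ki}=hm+O(1/n)$, the first term of (S6) is
$$
\operatorname{tr}\big((W^\top\Delta)^2\big)\simeq h^2m^2-2h^2+h^4m^2.
$$

The entries of $\bar e-e_i$ and $\bar e'-e_k$ are $O(1/n)$, and $|g_l'(t)-1|\le C\eta|t|$. The second term is therefore
$$
\sum_{l,j}g_l'(U_{lj})\Delta_{lj}^2\simeq g_k'(m)(1-2h^2m^2)+h^4\sum_{l,j}g_l'(U_{lj})f_l'^2f_j^2 .
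$$
By (S4),
$$
g_k'(m)\simeq h^2+(\lambda-1)\eta^2m^2.
$$
By (S4) and (S5),
$$
g_l'(U_{lj})=1-2\eta\sigma_lW_{lj}+o(\eta)U_{lj}^2+O(1/n).
$$
In view of (S12), this gives
$$
\sum_{l,j}g_l'(U_{lj})f_l'^2f_j^2\simeq|f|^2|f'|^2-2\eta(mf'-u')^\top W(mf-u).
$$
Since $u_i=u_k'=0$ and $\mathbf 1^\top f=\ell^\top f'=0$, both $\langle\bar e,u\rangle$ and $\langle\bar e',u'\rangle$ are $O(1/n)$. Hence
$$
(mf'-u')^\top W(mf-u)=m^3+u'^\top Wu+O(1/n).
$$

To evaluate the norms, use $\sum_lf_l'W_{li}=1-1/n$. By (S5), (S9) and $\ell^\top f'=0$, we get $\sum_lf_l'g_l(f_l')\simeq1$. By (S4),
$$
g_l(f_l')/f_l'=h+\eta d_l'+o(\eta)(|d_l'|+m^3+\eta m^2).
$$
Thus $h|f'|^2\simeq1-\eta\alpha'$. In the same way, $h|f|^2\simeq1-\eta\alpha$.

For the third term of (S6), note that $\langle U_{l\cdot},\Delta_{l\cdot}\rangle=f_l'(\bar e'-h^2Uf)_l$ and $Uf=\bar e'+\eta U\Lambda f$. Hence
$$
\sum_l\langle U_{l\cdot},\Delta_{l\cdot}\rangle^2\le C\eta^2M^2(M^2+1/n).
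$$
By Cauchy–Schwarz,
$$
\sum_l\Big(\sum_jU_{lj}^2|\Delta_{lj}|\Big)^2\le C(\Sigma+M^4+1/n).
$$
So the third term is $\simeq0$, by (S2) and (S12).

Adding the three terms, the left side of (S6) is
$$
\simeq h^2m^2(1-h^2)-2\eta m^3+(\lambda-1)\eta^2m^2-\eta(\alpha+\alpha'+2u'^\top Wu).
$$
The first two summands cancel up to $\simeq$. Division by $\eta$ proves (S11). ∎

### S1.4. Stationary points are near permutations or reflections

**Lemma S4.** *Suppose that $m\ge0$ and $d_j,d_l'\ge-o(1)$ for all $j,l$. Then $T=o(1)$ and $m(1-m)=o(1)$.*

*Proof.* By (S10), it suffices to prove $T=o(1)$. Take any sequence with $\theta\to0$, and pass to a subsequence on which the scalars below converge. We compute with the limits. The case $m=1$ is immediate, so let $t=\sqrt{1-m^2}>0$.

Let $x=\alpha/t^2$ and $\nu$ be the mean and variance of $d_j$ under the weights $f_j^2/t^2$, $j\ne i$. Define $x',\nu'$ likewise from the column. We must show $x=x'=0$.

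By (S8), $Df$ is orthogonal to $\bar e$ and has component $tx$ along $(f-m\bar e)/t$. Its component orthogonal to both $\bar e$ and $f$ has squared norm $t^2\nu$. The corresponding statements hold for $D\bar e$. Hence $\langle D\bar e,Df\rangle\ge-t^2(mxx'+\sqrt{\nu\nu'})$, and (S11) implies
$$
x+x'-2mxx'\le\nu+\nu'. \tag{S13}
$$
Evaluating $D\preceq(1+m)I$ on $\bar e-f$ gives $x+x'\le2$.

Every unit vector $z$ satisfies $2\sum z_j^4\le1+(\sum z_j^3)^2$. This is clear if $z_0=\max|z_j|\le1/\sqrt2$. Otherwise, with $z_*=(1-z_0^2)^{1/2}$, it follows from
$$
1+(z_0^3-z_*^3)^2-2(z_0^4+z_*^4)=z_0^2z_*^2(1-2z_0z_*)\ge0.
$$
Applied to $(f_j/t)_{j\ne i}$, the inequality gives $2\nu\le t^2-(m-x)^2$. Define
$$
\psi(x)=2x-2mx^2-t^2+(m-x)^2,
$$
which is concave when $m\ge1/2$.

Suppose first that $m\ge1/\sqrt2$. For $\bar x=(x+x')/2\in[0,1]$, (S13) and the variance bounds give $\psi(\bar x)\le0$. Since $\psi(0)=2m^2-1\ge0$ and $\psi(1)=2(1-m)^2>0$, we have $\bar x=0$.

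Now suppose that $m<1/\sqrt2$. Put $\Xi=x-mx^2-\nu$, and define $\Xi'$ likewise. Then (S13) gives $\Xi+\Xi'\le0$. If $x=0$ then $\Xi=0$, so it suffices to show that $x>0$ implies $\Xi>0$.

Let $y=\max_j(f_j)_-$. Since $0\le d_j\le m+y$, we have $\nu\le x(m+y-x)$. Also $t^2x\ge y^2(m+y)$. These imply
$$
\Xi\ge\frac x{1+m}\big[t^2-y(1-y^2)-my(1-y)\big].
$$
For $m\le2/3$, the bracket is at least $\frac59-\frac2{3\sqrt3}-\frac16>0$. For $y\le1/3$, it is at least $\frac12-\frac8{27}-\frac{\sqrt2}9>0$. In the remaining case, $m>2/3$ and $1/5\le x\le m+t$. Then $\Xi\ge\psi(x)/2>0$, because
$$
\psi(1/5)=2m^2-0.48m-0.56>0,\qquad\psi(m+t)=2t(t^2-m^2)>0. \qquad∎
$$

The next lemma compares $F$ with the cubic form $\Phi(V)=\sum_{l,j}V_{lj}^3$ along curves.

**Lemma S5.** *Let $b(s)$ and $S(s)$ be affine in $s$, with $S(s)$ symmetric on $H$. Suppose that $b_k(s)=\beta+O(\theta^3)$, $\|S(s)-\Pi\|=O(\theta^2)$, and $\xi^2:=|\dot b|^2+|\dot S|^2\le1$. Let $V(s,t)=V_0e^{s\Omega}e^{t\Omega'}$. Here $V_0$ is orthogonal and fixes $\mathbf 1$, while $\Omega,\Omega'$ are skew, annihilate $\mathbf 1$, and have Frobenius norm at most $2$. Then*
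$$
\Psi(s,t):=F(b(s),S(s)V(s,t))=\Psi_0(s)-\tfrac\eta3\Phi(V(s,t))+\Psi_1(s,t),
$$
*where $\Psi_0''\ge c\xi^2$ and $|\Psi_0''''|\le C\xi^4$. Every derivative of $\Psi_1$ of order two, three or four is $O(\eta\xi)+o(\eta)$.*

*The derivatives of $\Phi(V(s,t))$ of these orders are bounded. They change by $o(1)$ when $V_0$ changes by $o(1)$ in operator norm and $\Omega,\Omega'$ change by $o(1)$ in Frobenius norm.*

*Proof.* Take $\Psi_0=-\log\det_HS+\sum_kG_0(b_k,r_k)$, with $r_k=|S_{k\cdot}|=|q_k|$. The first term has second derivative at least $c|\dot S|^2$. The second is convex, with second derivative at least $c|\dot b|^2-C|\dot S|^2$. Together these give $\Psi_0''\ge c\xi^2$. Direct differentiation gives the bound on $\Psi_0''''$.

Derivatives of $V$ and $Q=SV$ have bounded Frobenius norm. Those of order at least two have bounded nuclear norm $\|\cdot\|_*$, since each of their terms has two factors of bounded Frobenius norm. The sum of the entries of $M_1\circ M_2\circ M_3$ is at most
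$$
\min\big\{\|M_1\|\|M_2\|\|M_3\|_*,\ \|M_1\|\,|M_2|\,|M_3|\big\}
$$
in absolute value. This proves the assertions about $\Phi$. It also shows that the relevant derivatives of $\Phi(Q)-\Phi(\Pi V)$ are $O(\xi)+o(1)$. The difference $\Phi(\Pi V)-\Phi(V)$ is constant.

It remains to treat $\sum_k\mathcal E_1(b_k,q_k,r_k)$, where $\mathcal E_1=\mathcal E+\frac\eta3\sum_jq_j^3$. By Lemma S1(a), all derivatives of $\mathcal E_1$ are $O(\eta)$, and those in $q$ alone are $o(\eta)$. The chain rule gives three kinds of terms.

- Terms containing a derivative of $(b_k,r_k)$ sum to $O(\eta\xi)$, by Cauchy–Schwarz.
- The other terms with at least two derivative factors sum to $o(\eta)$.
- The last term pairs the matrix of gradients $\nabla_q\mathcal E_1$ with a derivative of $Q$ of bounded nuclear norm.

At $r=|q|$ we have $\nabla_q\mathcal E=\nabla_qG-(\partial_b^2G)q$. Hence Lemma S1(b) gives $\nabla_q\mathcal E_1=\Pi(o(\eta)q_j^2)_j+O(1/n)q$. By Schur's bound, the matrix in the last term has norm $o(\eta)$. ∎

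We will use the identity
$$
-\frac13\frac{d^2}{ds^2}\Big|_{s=0}\Phi(Ve^{s\Omega})=\langle P\Omega,V\Omega\rangle-2\sum_{l,j}V_{lj}(V\Omega)_{lj}^2 . \tag{S14}
$$

**Lemma S6.** *Let $\lambda<1$. At a $\delta$-stationary point, after relabeling the facets, $\|V-I+2vv^\top\|=o(1)$, where one of the following holds:*

- *(A) $v=0$;*
- *(B) $|v|=1$ and $\|v\|_\infty=o(1)$;*
- *(C) $v$ is a coordinate vector.*

*Proof.* Every entry of $U$ that is at least $3/4$ satisfies the hypothesis of Lemma S4, and so equals $1-o(1)$. Relabel the facets so that these entries are $U_{jj}$, $j\in\mathcal G$. Let $\mathcal B$ be the complement of $\mathcal G$.

*Step 1: all entries of $U_{\mathcal B\mathcal B}$ are negative.* Otherwise choose $(k,i)\in\mathcal B^2$ maximizing $\sigma_kU_{ki}$, so that $0\le m<3/4$. Then $d_j,d_j'\ge0$ on $\mathcal B$, while $f_j,f_j'=o(1)$ on $\mathcal G$. Lemma S4 gives $M=o(1)$.

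We bound the contribution of $\mathcal G$ relative to $M^3$. From $Uf=\bar e'+\eta U\Lambda f$ we get
$$
(1-\eta m)U\Lambda f=m\bar e'-UDf.
$$
By (S8), $\sum_{j\in\mathcal G}(U\Lambda f)_j^2\le C(M^4+1/n)$. By (S5) and (S9), $(U\Lambda f)_j=(Rf)_j+o(T)$. Hence, for $j\in\mathcal G$,
$$
(f_j)_+\le2|(U\Lambda f)_j|+2\sum_{l\ne j}R_{jl}(f_l)_-+o(T).
$$
Here $\sum_{l\ne j}R_{jl}=o(1)$. By Jensen's inequality, the cubes of the middle terms sum to $o(1)\sum_l(f_l)_-^3=o(T)$. Splitting the indices according to the largest of the three terms gives
$$
\sum_{j\in\mathcal G}(f_j)_+^3\le C(M^4+1/n)+o(T)=o(M^3)+O(1/n).
$$
The same holds for $f'$, using $(1-\eta m)(U\Lambda)^\top f'=m\bar e-U^\top UD\bar e$.

Thus $\alpha+\alpha'\ge T-o(M^3)-O(1/n)$. Also $|u'^\top Wu|\le CMT=o(T)$. By (S10), either $m^3\le CT$ or $m^4\le C/n$. In both cases $m^3\le C(T+\eta m^2)$. Since $\lambda<1$, (S11) yields
$$
\eta m^2+T\le\frac{C}{\eta n}.
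$$
Then $nT(m+T)=o(1)$, contradicting (S9).

*Step 2: $|\mathcal B|\le1$.* By Schur's bound, $P=I_{\mathcal G}\oplus P_{\mathcal B\mathcal B}+o(1)$ in operator norm. By (S7), $V^\top P$ and $PV^\top$ are symmetric up to $o(1)$. Therefore
$$
V_{\mathcal B\mathcal G}=P_{\mathcal B\mathcal B}V_{\mathcal G\mathcal B}^\top+o(1),\qquad V_{\mathcal G\mathcal B}^\top=P_{\mathcal B\mathcal B}^\top V_{\mathcal B\mathcal G}+o(1).
$$
Let $z$ be the largest row norm in the two left sides. The corresponding row or column of $P_{\mathcal B\mathcal B}$ sums to $1-z^2$. So $z\le(1-z^2)z+o(1)$, which gives $z=o(1)$.

Each row of $U_{\mathcal B\mathcal B}$ thus has Euclidean norm $1-o(1)$. By Step 1, the $\ell_1$ norms of these rows sum to $|\mathbf 1_{\mathcal B}^\top U\mathbf 1_{\mathcal B}|\le(1+o(1))|\mathcal B|$. At least two thirds of the rows therefore have $\ell_1$ norm $1+o(1)$, and so contain an entry $-1+o(1)$.

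If $|\mathcal B|\ge2$, relabel so that two such entries are $V_{kk}$ and $V_{ll}$. Take $\Omega=xy^\top-yx^\top$ with $x=\Pi e_k$ and $y=\Pi e_l$. Then
$$
V\Omega=-\Omega+o(1),\qquad P\Omega=\Omega+o(1),\qquad\langle V,\Omega\circ\Omega\rangle=o(1). \tag{S15}
$$
Expression (S14) equals $-2+o(1)$. By Lemma S5 with $\xi=0$, this contradicts stationarity.

*Step 3: conclusion.* All diagonal entries of $V$ are now $\pm1+o(1)$, so $P=I+o(1)$. By (S7), $V$ is symmetric up to $o(1)$. The eigenvalues of its symmetric part are therefore $\pm1+o(1)$. Two orthonormal eigenvectors $x,y$ with negative eigenvalues would lie in $H$ and again give (S15). So there is at most one negative eigenvalue. The diagonal of $V$ then gives the three alternatives. ∎

### S1.5. Stationary points are symmetric

**Lemma S7.** *Let $\lambda<1$. Every $\delta$-stationary point is within $Cn\delta^{1/4}$ of the dilate or of a mirror simplex, up to the order of the facets.*

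*Proof.* Use Lemma S6, with $v=e_n$ in case (C). Let $\tau$ be the matrix of the transposition of two indices $i,j$, both different from $n$ in case (C). The function $F$ is invariant under $(b,Q)\mapsto(\tau b,\tau Q\tau)$. We show that this map moves our point by at most $C\delta^{1/4}$.

The matrices $S-\tau S\tau$ and $V-\tau V\tau$ have rank at most two and norm $o(1)$. Join $(\tau b,\tau S\tau)$ to $(b,S)$ by a segment. Join $\tau V\tau$ to $V$ by
$$
V(s)=Ve^{(s-s_0)\Omega},\qquad 2s_0\Omega=\log(\tau V^\top\tau V),
$$
using the principal logarithm. Parameterize both paths by $s\in[-s_0,s_0]$, with $\xi^2+|\Omega|^2=1$. Then $s_0=o(1)$.

Conjugation by $\tau$ reverses these paths, so $\Psi(s)=\Psi(s,0)$ is even. Also $\tau\Omega\tau=-\Omega$, which forces
$$
\Omega=xw^\top-wx^\top,\qquad x=(e_i-e_j)/\sqrt2,\qquad w\perp x.
$$
By Lemma S5 and (S14), throughout the interval,
$$
\Psi''\ge c\xi^2+2\eta\big(|w|^2-\langle v,w\rangle^2\big)-o(\eta).
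$$
The last sum in (S14) is $o(1)$ here, because $V$ has off-diagonal entries $o(1)$ and the diagonal of $V\Omega$ has norm $o(1)$.

Suppose that $s_0>\delta^{1/4}$. Since $|\Psi'(\pm s_0)|\le C\delta$, we have $\Psi''=o(\eta)$ somewhere on the interval. Hence $\xi^2=o(\eta)$ and $w=\pm v/\sqrt2+o(1)$. This excludes case (A). Evenness also gives
$$
\Psi''(s_0)=\frac{\Psi'(s_0)}{s_0}+\frac{s_0^2}3\Psi''''(\tilde s)=s_0^2\Big(\tfrac13\Psi''''(\tilde s)+o(\eta)\Big) \tag{S16}
$$
for some $\tilde s\in[0,s_0]$.

*Case (B).* By Lemma S5, we may evaluate the derivatives of $\Phi$ at $V=I-2vv^\top$, with $v_i=v_j=0$ and $w=\pm v/\sqrt2$. The curve then consists of the reflections in $z=v\cos\varphi+x\sin\varphi$, with $\varphi$ a fixed nonzero multiple of $s$. We have
$$
\Phi(I-2zz^\top)=n-6+12\sum_l z_l^4-8\Big(\sum_l z_l^3\Big)^2=n-6+6\sin^4\varphi+o(1),
$$
and the error bound holds with four derivatives. Thus $\Psi''''\le-c\eta$. By (S16), $\Psi''(s_0)\le-c\eta s_0^2$, contradicting $\Psi''(s_0)\ge-C\delta$.

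*Case (C).* Put $y=(e_i+e_j)/\sqrt2$ and $\Omega'=\Pi(ye_n^\top-e_ny^\top)\Pi/\sqrt2$. This matrix commutes with $\tau$, so $\Psi(s,t)$ is even in $s$.

Evaluate the derivatives of $\Phi$ at $V_*=I-2e_ne_n^\top$, with $w=\pm e_n/\sqrt2$ and the projections omitted from $\Omega'$. By (S14), the second derivative in $t$ vanishes there. The diagonal entries of $V_*e^{s\Omega}e^{t\Omega'}$ are unchanged under $(s,t)\mapsto(-s,-t)$. The cubic part of $\Phi$ therefore comes from the off-diagonal entries of the last row and column. It equals
$$
2^{-1/2}\sum_l(\pm sx_l+ty_l)^3=\tfrac12(t^3+3s^2t).
$$
Consequently $|\Psi_{sst}|\ge c\eta$ along the interval, while $\Psi_{st}(0,0)=0$ by evenness. Together with (S16), this gives, at $(s_0,0)$,
$$
\Psi_{ss}\le C\eta s_0^2,\qquad|\Psi_{st}|\ge c\eta s_0,\qquad\Psi_{tt}=o(\eta).
$$
Since $\delta=o(\eta s_0^2)$, these bounds contradict $\nabla^2\Psi\succeq-C\delta I$.

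Thus $s_0\le\delta^{1/4}$ for every allowed transposition. Average the point over the group these transpositions generate. Every permutation is a product of at most $n$ transpositions, so the average is within $Cn\delta^{1/4}$ of the point.

In cases (A) and (B), the averaged matrix is a multiple of $\Pi$, which excludes (B). In case (C) the average has the form (3). Near these points $F$ has a bounded Hessian, and its restriction to the relevant family is strongly convex, as in the proof of Lemma S5. The average is therefore within $Cn\delta^{1/4}$ of the minimizer on that family. ∎

### S1.6. Proofs of Theorem 3.1(i), (ii) and Proposition 3.1

We first compute the Hessian on the family (3). Fix any $\theta\in(0,1]$ and let $n\to\infty$, with $b_\pm$ convergent and $s_\pm$ converging to positive limits.

Any fixed number of coordinates of $X$ converge in law, with all moments, to independent copies of $E-1$, where $E$ is standard exponential. Put
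$$
\zeta_\pm=\pm\theta(E-1)+\sqrt{1-\theta^2}\,Z_1,\qquad a_\pm=b_\pm/s_\pm,
$$
$$
M_j^\pm=\partial_a^j\,\mathbb E\phi(a+\zeta_\pm)\big|_{a=a_\pm},\qquad L_\pm=\mathbb E[\zeta_\pm\phi'(a_\pm+\zeta_\pm)].
$$
Eliminate $b_+$ using the constraint on $\sum b_k$. The derivatives $K^{-1}\partial_{s_+}F$, $\partial_{s_-}F$ and $\partial_{b_-}F$ converge locally uniformly to
$$
s_+L_+-1/s_+,\qquad s_-L_--1/s_-,\qquad s_-M_1^--s_+M_1^+ . \tag{S17}
$$
For the second limit, each row $k<n$ depends on $s_-$ only through a coefficient $O(1/n)$ on an asymptotically independent centered coordinate.

The Hessian of the $k$th penalty is $2\mathbb E[1_{Y_k<0}(\dot b_k+\langle\Delta_{k\cdot},X_\theta\rangle)^2]$. It is invariant under permutations fixing $k$ and $n$. It therefore splits into a scalar block and a block of size at most three. Its coefficients involve at most four coordinates of $X_\theta$, so they converge to their values for independent coordinates.

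Let $z=(s_+,\dots,s_+,-s_-)$. Write $M_2^{(k)}$ for $M_2^+$ when $k<n$ and for $M_2^-$ when $k=n$. We have $\|Q^+-\Pi\operatorname{diag}(z)^{-1}\Pi\|\to0$. Up to an error tending to zero in operator norm, the Hessian of $F$ is therefore
$$
\sum_k\mathcal H_k(\dot b_k,\Delta_{kk})+\sum_{k<j}\Big(M_2^{(k)}\Delta_{kj}^2+M_2^{(j)}\Delta_{jk}^2+\frac{2\Delta_{kj}\Delta_{jk}}{z_kz_j}\Big).
$$
The forms $\mathcal H_k$ take two values, both positive definite when $M_2^\pm>0$.

Put $\chi_\pm=s_\pm^2M_2^\pm$. At a zero of (S17), $\chi_\pm=M_2^\pm/L_\pm$, and $(M_1^\pm)^2/L_\pm$ is the same for both signs. For large $n$, the Hessian is positive definite if $\chi_+>1$ and $\chi_+\chi_->1$. If $\chi_+\chi_-<1$, it has a negative eigenvalue bounded away from zero. A feasible negative direction is a combination of $(e_1-e_2)\hat e^\top$ and its transpose.

**Proof of Theorem 3.1(i), (ii).** By Lemma S2, a mirror simplex has $a_\pm=\beta+O(\theta^3)$. Pass to any convergent subsequence as $n\to\infty$. For an independent copy $E'$ of $E$ and smooth $\psi$,
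$$
\mathbb E[(E-1)\psi(E)]=\mathbb E\psi(E+E')-\mathbb E\psi(E).
$$
Taylor expansion and Gaussian integration by parts give
$$
L_\pm=M_2^\pm+\sum_{j=3}^6(\pm\theta)^jM_j^\pm+O(\theta^7),\qquad M_j^\pm=\mu_j(a_\pm)\pm\tfrac13\theta^3\mu_{j+3}(a_\pm)+O(\theta^4).
$$
By (S1), up to errors $O(\theta^4)$,
$$
M_1^\pm=-\rho+a_\pm,\qquad M_2^\pm=1-\rho a_\pm\pm\tfrac13\eta,\qquad M_3^\pm=-\rho,\qquad L_\pm=1-\rho a_\pm\mp\tfrac23\eta .
$$
Equality of $(M_1^\pm)^2/L_\pm$ gives $(2/\rho-\rho)(a_+-a_-)=\frac43\eta+O(\theta^4)$. Equivalently,
$$
\rho(a_+-a_-)=\frac{4\eta}{3(\pi-1)}+O(\theta^4).
$$
Moreover $M_4^\pm=\rho\beta+O(\theta^3)$, $M_5^\pm=\rho+O(\theta^2)$ and $M_6^\pm=O(\theta^2)$. Therefore
$$
1/\chi_\pm=1\mp\eta(1+\rho a_\pm)+(\tfrac13+\lambda)\eta^2\pm\rho\theta^5+O(\theta^7).
$$
In particular $\chi_+>1$, and
$$
\frac1{\chi_+\chi_-}=1+\eta^2\Big(2\lambda-\frac13-\frac4{3(\pi-1)}\Big)+O(\theta^7)=1+2(\lambda-\lambda_*)\eta^2+O(\theta^7).
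$$

The mirror simplices are thus strict local minimizers for $\lambda<\lambda_*$. For $\lambda>\lambda_*$ their Hessians have an eigenvalue below $-c\eta^2$. The Hessian is $C$-Lipschitz near them, so in that case no $\delta$-stationary point lies within $Cn\delta^{1/4}$ of one.

A mirror simplex is never a global minimizer. To see this, replace $-s_-$ by $s_-$ in (3), which preserves $|\det_H Q|$. The last penalty drops by $\frac23\eta+o(\eta)$, by Lemma S1(a). Each other row moves by $O(1/n)$ along $\hat e$, and its derivative in that direction is $O(1/n)$ by Lemma S1(b). The other penalties therefore change by $O(1/n)$ in total.

A global minimizer exists, so Lemma S7 completes both parts. ∎

**Proof of Proposition 3.1.** Take $\theta=1$ and fix $\Gamma$. For bounded $b_-$ we have $b_+=(\sqrt\Gamma-b_-)/K\to0$. In the limit,
$$
M_1^+=-2/e,\qquad M_2^+=2(1-1/e),\qquad L_+=2(1-2/e).
$$
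For $a_-=x-1$ with $x>0$,
$$
M_1^-=-2e^{-x},\qquad M_2^-=2e^{-x},\qquad L_-=2(1+x)e^{-x}.
$$
Thus (S17) has a zero with $e^x(1+x)=e(e-2)$, and this equation has a root $x\in(0,1)$.

The Jacobian at this zero is invertible. Indeed, the first component depends only on $s_+$ and has positive derivative. The other two form the gradient in $(s_-,b_-)$ of a function with positive definite Hessian. By Brouwer's theorem, the zero persists for large $n$, and by symmetry it is a critical point of $F$.

Finally, $\chi_+=(e-1)/(e-2)>2$ and $\chi_-=1/(1+x)>1/2$. The Hessian is therefore positive definite. ∎

### S1.7. Proof of Theorem 3.1(iii)

Let $L$ be the line–point incidence matrix of the projective plane over $\mathbb F_p$, so that $LL^\top=pI+J$. Put
$$
\bar V=p^{-1/2}\Big(L-\frac{p+1}nJ\Big),\qquad\text{so that}\qquad\bar V\bar V^\top=\Pi .
$$
Choose $s>0$ to minimize $F(\beta\mathbf 1,s\bar V)$. The entries of $Q=s\bar V$ take one value $x_1$ on incident pairs and another value $x_0$ elsewhere, with $x_1-x_0=s/\sqrt p$.

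All rows have the same function $g$ in Lemma S1. Write
$$
h_0=g'(x_0),\qquad h_1=g'(x_1),\qquad h=\frac{g(x_1)-g(x_0)}{x_1-x_0}.
$$
The penalty has gradient $hQ$ in $Q$, and its derivatives in the $b_k$ are equal. Hence our point is critical for $F$, and $h=s^{-2}$. Lemma S2 applies. The expansion (S4) gives $h_1<h<h_0$ and
$$
h_0h_1-h^2=(\lambda-1+o(1))\frac{\eta^2}p,\qquad h_0-h_1=O(p^{-1/2}). \tag{S18}
$$

Decompose a feasible perturbation of $Q$ as
$$
\Delta=\operatorname{diag}(t)\bar V+\Delta',\qquad\Delta'=\Delta_1+\Delta_0.
$$
Here $\Delta_1$ is supported on incident pairs, $\Delta_0$ on the other pairs, and both have zero row sums. By permutation symmetry within each row and Lemma S1(b), the penalty Hessian is
$$
h_1|\Delta_1|^2+h_0|\Delta_0|^2
$$
plus a positive definite form in $(\dot b,t)$.

The volume Hessian is $h\operatorname{tr}((\Delta\bar V^\top)^2)$. The matrix $\Delta'\bar V^\top$ has zero diagonal, and $\mathbf 1^\top\Delta'\bar V^\top=-t^\top\Pi$. Therefore
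$$
\operatorname{tr}((\Delta\bar V^\top)^2)=\operatorname{tr}((\Delta'\bar V^\top)^2)+\frac2nt^\top\Pi t+|\Pi\operatorname{diag}(t)\Pi|^2\ge\langle\Delta',\mathcal T\Delta'\rangle,
$$
where $\mathcal TM=\bar VM^\top\bar V$ is a self-adjoint contraction. Put $\mathcal M=h_0I+h\mathcal T\succ0$. It suffices to prove
$$
\langle\Delta',\mathcal M\Delta'\rangle>(h_0-h_1)|\Delta_1|^2\quad\text{whenever }\Delta_1\ne0. \tag{S19}
$$

Two distinct lines meet in exactly one point, so
$$
\langle\Delta_1,\mathcal T\Delta_1\rangle=\frac1p\sum_j\sum_{k\ne l}(\Delta_1)_{kj}(\Delta_1)_{lj}\ge-\frac{|\Delta_1|^2}p.
$$
Convexity of $1/(h_0+hx)$ on $[-1,1]$ gives $\mathcal M^{-1}\preceq(h_0I-h\mathcal T)/(h_0^2-h^2)$. By Cauchy–Schwarz,
$$
\langle\Delta',\mathcal M\Delta'\rangle\ge\frac{|\Delta_1|^4}{\langle\Delta_1,\mathcal M^{-1}\Delta_1\rangle}\ge\frac{h_0^2-h^2}{h_0+h/p}|\Delta_1|^2 .
$$
This proves (S19) whenever $h_0h_1-h^2>h(h_0-h_1)/p$. By (S18), that holds for $\lambda>1$. The Hessian is positive definite.

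Replacing $\bar V$ by $\Pi$ preserves the volume and lowers each penalty by $\eta/3+o(\eta)$, so the minimizer is not global. Its vertices are positive multiples of the rows of $\bar V$, which gives the cosine bound. Finally, permuting the points of the plane gives $n!/|\mathrm{PGL}_3(\mathbb F_p)|\ge n!/n^4$ distinct line sets, and hence that many distinct simplices. ∎

### S1.8. Proof of Theorem 3.2

By affine equivariance, we may work in the coordinates of Assumption 2.1, where $|X|\le n$. Lemma S2(a) applies to the whitened empirical law. Every $\delta$-stationary point of $\widehat F$ therefore has its rows in the region $|b_k|\le C$, $c\le|q_k|\le C$.

On this region, the one-observation penalty and its first two derivatives are bounded and Lipschitz, in both parameters and data, with constants $n^C$. Apply Hoeffding's inequality to the sample mean, to the sample covariance, and on a net of the region. With probability at least $1-\zeta$, the whitening error and the first two derivatives of $\widehat F-F$ on the region are all at most
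$$
e_N=n^C\sqrt{\log(N/\zeta)/N}.
$$

On this event, a $\delta$-stationary point of $\widehat F$ is $(\delta+e_N)$-stationary for $F$. For $C_1$ large, Theorem 3.1(ii) places it within $\epsilon n^{-5}$ of the dilate. The vertices are $Q^+(n\beta e_k-b)$, so after rescaling they are within $\epsilon/(4n)$ of the true vertices. Since $\mathcal S_T$ contains the unit ball,
$$
\Big(1-\frac\epsilon{4n}\Big)\mathcal S_T\subset\widehat{\mathcal S}\subset\Big(1+\frac\epsilon{4n}\Big)\mathcal S_T.
$$
Comparing volumes gives total variation at most $\epsilon$.

It remains to find a stationary point. By (S3), the total penalty is at least $c(|b|+|Q|)^2/n-Cn$. Also $-\log|\det_H Q|\ge-K\log|Q|$. Thus $F$ and $\widehat F$ have compact sublevel sets.

There is consequently a number $L_0\ge1$, polynomial in $n$ and the magnitude of the initial value, with the following properties. On the initial sublevel set, $|b|+|Q|\le L_0$ and $\widehat F\ge-L_0$. Within distance one of that set, the penalty is $L_0$-Lipschitz.

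If the least singular value of $Q$ on $H$ is below $1/(10L_0)$, raise it to $1/L_0$. This lowers $\widehat F$ by at least $\log10-1$. Otherwise, the derivatives of $\widehat F$ up to order three are at most $(nL_0)^C$ within distance $1/(20L_0)$. Unless the point is $\delta$-stationary, a short gradient or negative-curvature step then lowers $\widehat F$ by at least $\delta^3/(nL_0)^{C}$. The descent therefore stops after polynomially many steps, each of polynomial cost. ∎
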